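\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wlb}{\omega^{\mathrm{lb}}_\epsilon}
\newcommand{\wreg}{\omega^{\mathrm{reg}}_\epsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}

\title{A logarithmic law for the optimal eigenfrequency of trusses with application to the artificial lower bound in topology optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In eigenfrequency optimization of trusses, singular matrices are avoided either by bounding the cross-sectional areas from below or by adding $\epsilon I$ to the stiffness matrix. We ask how small the lower bound has to be on a fine ground structure, and we answer by determining the optimal frequency itself. For a cubic lattice attached to a flat wall, we solve the problem in closed form, for every mesh size and every dimension $d\ge2$, and show that the optimal truss is unique. For a small mass $\mu_0$ at geodesic distance $L$ from a clamped region of a Lipschitz domain, we prove that the best frequency attainable with volume $V_0$ on a fine lattice is asymptotic to $\log(V_0/\mu_0)/(4\sqrt{d-1}\,L)$. A lower bound that ties up a volume $\eta$ caps this value at $\log(V_0/\eta)/(4\sqrt{d-1}\,R)$, where $R$ is the largest distance from the clamped region. Hence $\eta/V_0$ must be as small as $(V_0/\mu_0)^{-R/L+o(1)}$, and this is sufficient. Adding $\epsilon I$ is accurate under a condition that does not involve $R$.
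\end{abstract}

\section{Introduction}

Truss topology optimization distributes a given volume of material among the bars of a ground structure, and bars of zero area disappear from the design \cite{bendsoe04}. When the fundamental eigenfrequency is maximized, the objective is a generalized eigenvalue of the stiffness and mass matrices. Both matrices can become singular as bars disappear, and the objective can jump at such designs \cite{achtziger07}.

The conventional remedy is an artificial lower bound $\epsilon$ on the areas. Nishioka and Kanno \cite{nk24} proposed adding $\epsilon I$ to the stiffness matrix instead. They proved that this approximation epi-converges, and they gave a two-bar example in which the lower bound leads to a wrong limit. Yet in their computed example, and in those of \cite{nttk23}, the lower bound works well. This leaves open what happens when many bars of one material fill a design domain. Does the lower bound give the right limit there, and how small does it have to be?

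In this paper, we answer both questions. The difficulty is that every bar has mass, which must be held by further bars, so we need the true cost of holding a mass at a prescribed frequency. The closest earlier result is that of Turner \cite{turner67} for a rod in axial vibration. In units where the density and Young's modulus are $1$, the lightest rod of length $L$ that holds a tip mass $\mu_0$ at frequency $\omega$ has volume $\mu_0\sinh^2(\omega L)$. A truss must also restrain every node sideways. Many exact truss layouts are known for static loads \cite{michell04,rozvany98}, whereas optimal trusses for a prescribed frequency are found numerically \cite{nakamura92,ohsaki99,achtziger07,salt23}. Thin secondary bars bracing the main members were observed in \cite{nakamura92,ohsaki99}. We know of no earlier closed form or sharp asymptotics for the optimal value on large ground structures when the mass of the bars is included.

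With $\kappa=4\sqrt{d-1}$, our contributions are the following.
\begin{itemize}
\item We solve the problem exactly for a lattice attached to a flat wall (Theorem \ref{t_wall}).
\begin{itemize}
\item The optimal truss is unique. It is a net of diagonal bars given by an explicit recursion, whatever other bars the ground structure offers.
\item Over all trusses, the infimal volume that holds a mass $\mu_0$ at distance $L$ from the wall is $\mu_0\sinh^2(\kappa\omega L/2)$ (Corollary \ref{c_wall}).
\end{itemize}
\item We show that, in a Lipschitz domain, holding a unit mass at $p$ costs a volume $\exp(\kappa\omega D(p)+o(\omega))$, where $D(p)>0$ is the geodesic distance to the support (Theorem \ref{t_cost}).
\item We determine the effect of the two approximations.
\begin{itemize}
\item For a fixed positive mass and a fine mesh, the lower bound gives the right limit, with a linear error that is uniform in the mesh size (Proposition \ref{p_fixed}).
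\item For a small mass, the lower bound yields the frequency
\[
(1+o(1))\min\Big\{\frac{\log(V_0/\mu_0)}{\kappa L},\ \frac{\log(V_0/\eta)}{\kappa R}\Big\},
\]
where $\eta$ is the volume it ties up and $R=\max D$. The first term is the true optimum. Adding $\epsilon I$ recovers it if $\epsilon n=O(\mu_0)$, where $n$ is the matrix size (Theorem \ref{t_main}).
\end{itemize}
\end{itemize}

The proofs adapt several known ideas. Certifying optimality by a test displacement goes back to Michell \cite{michell04} and, for vibration, to Prager and Taylor \cite{prager68}. Lemma \ref{l_decay} is a decay estimate of the kind introduced by Agmon \cite{agmon82} and by Gromov and Milman \cite{gromov83}; a matrix-valued weight gives the sharp constant. Our designs are verified by the inequality behind the ground state representation on graphs (see, e.g., \cite{keller18}), applied in each bar direction separately. We pass to the limit with the relaxed limits of Barles and Perthame \cite{barles87}.

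\section{Notation and preliminaries}

\subsection{Notation}

Throughout, $d\ge2$ and $\kappa:=4\sqrt{d-1}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $e_1,\dots,e_d$ for the standard basis, $\one$ for the all-ones vector, and $\ball(p,r)$ for a closed ball. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $a\sim b$ means $a/b\to1$. For $z\neq0$ we put $\tau_z:=z/\|z\|$. A vector in $\Z^d$ is primitive if its components have greatest common divisor $1$.

\subsection{Truss model}

A ground structure consists of finitely many nodes in $\R^d$, each fixed or free, and $m$ bars. Every bar has a free end, and every free node meets a bar. Bar $j=\{p,q\}$ has length $l_j$ and area $x_j\ge0$, so the design $x$ has volume $l^\top x$. A displacement $u\in\R^n$ assigns $u_p\in\R^d$ to each free node, and $u_p=0$ at fixed nodes.

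We set Young's modulus $E$ and the density $\varrho$ to $1$. The general case follows on replacing $\omega$ by $\omega\sqrt{\varrho/E}$ and dividing masses by $\varrho$. The stiffness matrix and the structural mass matrix are defined by
\[
u^\top K(x)u=\sum_{j=\{p,q\}}\frac{x_j}{l_j}\langle\tau_{q-p},u_q-u_p\rangle^2,\qquad
u^\top S(x)u=\sum_{j=\{p,q\}}l_jx_j\,Q(u_p,u_q),
\]
where, for a fixed $\sigma\in[0,1/6]$,
\begin{equation}\label{Q}
Q(a,b):=\frac{\|a\|^2+\|b\|^2}{2}-\sigma\|a-b\|^2
=\int_0^1\|(1-t)a+tb\|^2dt+\Big(\frac16-\sigma\Big)\|a-b\|^2 .
\end{equation}
The lumped mass matrix is $\sigma=0$ and the consistent one is $\sigma=1/6$. We also apply $Q$ to scalars and matrices. As usual in this model, bending of individual bars is ignored.

For nodal masses $\mu=(\mu_p)\ge0$, define $\Delta(\mu)$ by $u^\top\Delta(\mu)u=\sum_p\mu_p\|u_p\|^2$. With non-structural masses $\mu$, the mass matrix is $M(x):=S(x)+\Delta(\mu)$.

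\subsection{Eigenfrequency optimization and its approximations}

For positive semidefinite $X,Y$, we use the extended eigenvalue $\lambda_{\max}(X,Y)=\inf\{t\ge0\mid tY\succeq X\}\in[0,\infty]$ of \cite[Theorem 4]{nk24}. The frequency of a design is $\lambda_{\max}(M(x),K(x))^{-1/2}$. It is at least $\omega$ exactly when $K(x)\succeq\omega^2M(x)$. For $V_0,\epsilon>0$, the original problem and its two approximations have the optimal values
\begin{align}
\omega^*&:=\max\{\omega\ge0\mid K(x)\succeq\omega^2M(x),\ x\ge0,\ l^\top x=V_0\},\label{P}\\
\wlb&:=\max\{\omega\ge0\mid K(x)\succeq\omega^2M(x),\ x\ge\epsilon\one,\ l^\top x=V_0\},\notag\\
\wreg&:=\max\{\omega\ge0\mid K(x)+\epsilon I\succeq\omega^2M(x),\ x\ge0,\ l^\top x=V_0\}.\notag
\end{align}
The lower bound ties up the volume $\eta:=\epsilon\,l^\top\one$, and we assume $\eta\le V_0$ whenever $\wlb$ appears. The maxima exist by compactness, and $\wlb\le\omega^*\le\wreg$.

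\subsection{Elementary inequalities}

From \eqref{Q} and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, we have
\begin{equation}\label{Qb}
\tfrac16(\|a\|^2+\|b\|^2)\le Q(a,b)\le\tfrac12(\|a\|^2+\|b\|^2),\qquad \|a-b\|^2\le12\,Q(a,b).
\end{equation}
Thus the nodal volumes $w_p(x):=\frac12\sum_{j\ni p}l_jx_j$, which sum to $l^\top x$, satisfy
\begin{equation}\label{lump}
\tfrac13\Delta(w(x))\preceq S(x)\preceq\Delta(w(x)).
\end{equation}
Expanding $\|ra-b\|^2/r\ge0$ gives
\begin{equation}\label{picone}
\|a-b\|^2\ge(1-r)\|a\|^2-(r^{-1}-1)\|b\|^2\qquad(r>0).
\end{equation}
Finally, for $\gamma>0$ the function $f(s)=\sinh(\gamma\max\{s,0\})$ satisfies
\begin{equation}\label{sinh}
(f(s)-f(t))^2\le\gamma^2(s-t)^2\big(1+Q(f(s),f(t))\big).
\end{equation}
Indeed, the squared difference quotient is at most the mean of $f'^2\le\gamma^2(1+f^2)$ between $s$ and $t$. Since $f$ is nonnegative and lies below its chord, the mean of $f^2$ is at most $Q(f(s),f(t))$ by \eqref{Q}.

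\section{General results}

In this section the ground structure is arbitrary.

\subsection{Carrying cost}

\begin{dfn}[Carrying cost]
A design $x\ge0$ \emph{carries} $\mu$ at frequency $\omega$ if
\[
K(x)-\omega^2S(x)\succeq\omega^2\Delta(\mu).
\]
Let $W(\mu,\omega)$ be the least volume of such a design, or $\infty$ if there is none. We write $W_p(\omega)$ when $\mu$ is a unit mass at $p$, so $W_p=0$ at fixed nodes. The \emph{limit frequency} of the ground structure is
\[
\bar\omega:=\sup\{\omega\ge0\mid W_p(\omega)<\infty\text{ for all nodes }p\}.
\]
\end{dfn}

The cost is nondecreasing in $\omega$. Since the defining inequality is linear in $(x,\mu)$, designs can be superposed:
\begin{equation}\label{super}
W(\mu,\omega)\le\sum_{p:\ \mu_p>0}\mu_pW_p(\omega).
\end{equation}
If $x$ carries $\mu$, then so does $tx$ for $t\ge1$. Hence, for $\omega>0$ and $\Delta(\mu)\ne0$,
\begin{equation}\label{equiv}
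\omega^*\ge\omega\iff W(\mu,\omega)\le V_0 .
\end{equation}

\subsection{Limit of the conventional approximation}

The carrying cost controls the error caused by the lower bound.

\begin{prp}\label{p_lb}
For $0<\omega\le\omega^*$,
\begin{equation}\label{lberr}
(\wlb)^2\ge\omega^2\Big(1-\frac{\eta}{V_0}\big(1+\max_pW_p(\omega)\big)\Big).
\end{equation}
Moreover, $\lim_{\epsilon\to0}\wlb=\min\{\omega^*,\bar\omega\}$.
\end{prp}
\begin{proof}
Put $t=\eta(1+\max_pW_p(\omega))/V_0$. We may assume $t<1$. By \eqref{super} and scaling up, some design $y$ of volume $\eta\max_pW_p(\omega)$ carries $w(\epsilon\one)$. By \eqref{lump}, $K(y)\succeq\omega^2S(y+\epsilon\one)$. If $x^*$ solves \eqref{P}, then $x=(1-t)x^*+y+\epsilon\one$ has volume $V_0$ and
\[
K(x)\succeq(1-t)\omega^2M(x^*)+\omega^2S(y+\epsilon\one)\succeq(1-t)\omega^2M(x).
\]
This proves \eqref{lberr}. The limit exists by monotonicity, and \eqref{lberr} shows that it is at least $\min\{\omega^*,\bar\omega\}$.

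Conversely, let $x\ge\epsilon\one$ attain $\wlb$ and let $0\le\omega<\wlb$. Then $S(x)\succ0$ by \eqref{lump}, so $K(x)-\omega^2S(x)\succ0$. A large multiple of $x$ therefore carries any given masses, and $\omega\le\bar\omega$. Thus $\wlb\le\min\{\omega^*,\bar\omega\}$.
\end{proof}

The lower bound therefore has a wrong limit exactly when $\omega^*>\bar\omega$. For pairs of nonnegative operators, the corresponding distinction between positive and nonnegative vectors is studied in \cite{friedland17}.

\section{Exact solution for a flat support}

\subsection{Formulation}

Let $h>0$ and $Z:=\{-e_1\pm e_k\mid k=2,\dots,d\}$. The level of $p\in h\Z^d$ is $i(p):=p_1/h$. A \emph{net point} is a point of positive level that can be reached from a node of positive mass by zero or more steps in $hZ$. A \emph{net bar} is a pair $\{p,p+hz\}$ with $p$ a net point and $z\in Z$.

\begin{asm}\label{a_wall}
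All nodes lie in $h\Z^d$ and have nonnegative level. The fixed nodes are those of level $0$. The masses $\mu\neq0$ are placed at free nodes, and the ground structure contains all net bars.
\end{asm}

The other bars are arbitrary; in particular, all pairs of nodes may be joined. For $\omega>0$ we set
\[
\beta:=\frac{\kappa\omega h}{2},\qquad g:=1-\Big(\frac12-\sigma\Big)\beta^2,\qquad
\theta:=\operatorname{arcosh}\Big(1+\frac{\beta^2}{2g}\Big)\quad\text{if }g>0 .
\]
These definitions give
\begin{equation}\label{ids}
\beta^2=4(d-1)h^2\omega^2,\qquad g\cosh\theta=1+\sigma\beta^2=g+\frac{\beta^2}2,\qquad g\sinh^2\theta=\beta^2\cosh^2\frac\theta2 .
\end{equation}

\subsection{Optimal design}

\begin{thm}\label{t_wall}
Under Assumption \ref{a_wall}, $W(\mu,\omega)=\infty$ if $g\le0$. If $g>0$, then
\begin{equation}\label{exact}
W(\mu,\omega)=\sum_p\mu_p\,\frac{\sinh^2(\theta p_1/h)}{\cosh^2(\theta/2)},
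\end{equation}
the design of least volume is unique, and its bars of positive area are exactly the net bars. Consequently, for every $V_0>0$, problem \eqref{P} has a unique optimal design, and $\omega^*$ is the unique root of $W(\mu,\omega)=V_0$.
\end{thm}
\begin{proof}
Let $g>0$, and put $f_i=\sinh(\theta i)$ and $c_i=\cosh(\theta i)$.

\emph{Step 1: lower bound.} By \eqref{ids} and $f_{i+1}-f_i\cosh\theta=c_i\sinh\theta$,
\begin{equation}\label{step}
(f_{i+1}-f_i)^2-\beta^2Q(f_i,f_{i+1})=g\,(f_i^2+f_{i+1}^2-2f_if_{i+1}\cosh\theta)=g\sinh^2\theta .
\end{equation}
Let $i\ge0$ and $N\ge2$, and average \eqref{step} over the $N$ steps from $i$ to $i+N$. The increments of $f$ are distinct, so their mean square exceeds $(f_{i+N}-f_i)^2/N^2$. The form $Q$ is nondecreasing in each nonnegative scalar argument, and $f$ is convex. Replacing $f$ by its chord and using the integral in \eqref{Q}, we see that the mean of the $Q$ terms is at most $Q(f_i,f_{i+N})$. Therefore
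\begin{equation}\label{long}
N^{-2}(f_{i+N}-f_i)^2-\beta^2Q(f_i,f_{i+N})<g\sinh^2\theta\qquad(N\ge2).
\end{equation}

Define displacements $u^2,\dots,u^d$ by $u^k_p=f_{i(p)}e_k$. Consider a bar with unit direction $\tau$ between levels $i$ and $i+N$, where $N\ge1$. Its length is $Nh/|\tau_1|$. Per unit volume, it contributes
\[
\tau_1^2(1-\tau_1^2)\frac{(f_{i+N}-f_i)^2}{N^2h^2}-\frac{\beta^2}{4h^2}Q(f_i,f_{i+N})\le\frac{g\sinh^2\theta}{4h^2}
\]
to $\sum_k(u^k)^\top(K(x)-\omega^2S(x))u^k$. By \eqref{step} and \eqref{long}, equality holds exactly when $N=1$ and $\tau_1^2=1/2$, that is, for the bars $\{p,p+hz\}$ with $z\in Z$. A bar within one level contributes at most $0$. Hence every $x$ that carries $\mu$ satisfies
\begin{equation}\label{dual}
0\le\sum_{k=2}^d(u^k)^\top\big(K(x)-\omega^2M(x)\big)u^k\le\frac1{4h^2}\Big(g\sinh^2\theta\ l^\top x-\beta^2\sum_p\mu_pf_{i(p)}^2\Big).
\end{equation}
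By \eqref{ids}, this is the inequality $\ge$ in \eqref{exact}.

\emph{Step 2: construction.} We assign a volume $v(p,z)$ to $\{p,p+hz\}$, for $z\in Z$ and lattice points $p$ of level $i\ge1$. At such a point, write
\[
T=\sum_{z\in Z}v(p,z),\qquad T'=\sum_{z\in Z}v(p-hz,z),\qquad a_i=1-\frac{f_{i-1}}{f_i},\qquad b_i=\frac{f_{i+1}}{f_i}-1,
\]
and $\tilde\mu_p=\mu_p+(\frac12-\sigma a_i)T+(\frac12+\sigma b_i)T'$. Note that $0<a_i\le1$ and $b_i>0$. We require
\begin{equation}\label{rec}
a_i\,v(p,z)-b_i\,v(p-hz,z)=2h^2\omega^2\tilde\mu_p\qquad(z\in Z).
\end{equation}
The sum of these equations is $a_iT-b_iT'=\beta^2\tilde\mu_p$. By \eqref{ids} and the addition formulas,
\[
(1+\sigma\beta^2)a_i-\frac{\beta^2}2=\frac{g\,c_{i-1}\sinh\theta}{f_i},\qquad
(1+\sigma\beta^2)b_i+\frac{\beta^2}2=\frac{g\,c_{i+1}\sinh\theta}{f_i},
\]
so the summed equation is equivalent to
\begin{equation}\label{recT}
c_{i-1}T=c_{i+1}T'+2\tanh(\theta/2)f_i\,\mu_p .
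\end{equation}
Given the volumes above level $i$, equation \eqref{recT} determines $T$ and hence $\tilde\mu_p$. Then \eqref{rec} determines the volumes $v(p,z)$, and their sum is indeed $T$. Descending through the levels, we find that \eqref{rec} has exactly one finitely supported solution. It is positive on the net bars and zero elsewhere. Let $x$ be the corresponding design.

Let $T_i$ be its total volume between levels $i-1$ and $i$. Multiplying \eqref{recT} by the value of $c$ at the level of $p$ and summing over all points of level at least $i$ gives
\[
c_{i-1}c_iT_i=2\tanh(\theta/2)\sum_{p:\ i(p)\ge i}\mu_pf_{i(p)}c_{i(p)} .
\]
Since $\sum_{i=1}^N\sinh\theta/(c_{i-1}c_i)=f_N/c_N$, the volume $\sum_iT_i$ equals the right-hand side of \eqref{exact}.

\emph{Step 3: the design carries $\mu$.} Let $u$ be any displacement. For a net bar from $p$ at level $i\ge2$ to $q=p+hz$, inequality \eqref{picone} with $r=f_{i-1}/f_i$ gives
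\begin{align*}
\langle\tau_z,u_p-u_q\rangle^2&\ge a_i\langle\tau_z,u_p\rangle^2-b_{i-1}\langle\tau_z,u_q\rangle^2,\\
Q(u_p,u_q)&\le(\tfrac12-\sigma a_i)\|u_p\|^2+(\tfrac12+\sigma b_{i-1})\|u_q\|^2 .
\end{align*}
For $i=1$ these hold without the last terms, because $u_q=0$ and $a_1=1$. The bar has stiffness $v(p,z)/(2h^2)$. Summing over the bars and using \eqref{rec}, we obtain
\[
u^\top\big(K(x)-\omega^2M(x)\big)u\ge\omega^2\sum_{p\text{ free}}\tilde\mu_p\Big(\sum_{z\in Z}\langle\tau_z,u_p\rangle^2-\|u_p\|^2\Big)\ge0,
\]
since $\sum_z\tau_z\tau_z^\top=I+(d-2)e_1e_1^\top$. This proves \eqref{exact}.

\emph{Step 4: uniqueness.} Any design $x$ of least volume gives equality throughout \eqref{dual}. Thus it uses only bars $\{p,p+hz\}$ with $z\in Z$. Denote their volumes by $v(p,z)$, with the value $0$ for absent bars. Since $K(x)-\omega^2M(x)\succeq0$, we also have $(K(x)-\omega^2M(x))u^k=0$. The rows of this equation at a free node $p$ of level $i$ read
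\[
\frac{f_i}{2h^2}\sum_{z\in Z}\big(a_iv(p,z)-b_iv(p-hz,z)-2h^2\omega^2\tilde\mu_p\big)\langle\tau_z,e_k\rangle\,\tau_z=0 .
\]
Only $z=-e_1\pm e_k$ contribute, and these two vectors are independent. Letting $k=2,\dots,d$, we recover \eqref{rec}. At lattice points that are not nodes, \eqref{rec} is trivial. So $x$ is the design of Step 2.

Finally, as $\omega$ runs through the interval where $g>0$, both $\theta$ and the right-hand side of \eqref{exact} increase strictly and continuously from $0$ to $\infty$. Monotonicity of $W$ settles the case $g\le0$, and \eqref{equiv} gives the last assertion.
\end{proof}

As $h\to0$, these nets become optimal among all trusses, wherever their nodes are placed.

\begin{crl}\label{c_wall}
Place one mass $\mu_0>0$ at $Le_1$, where $L>0$. Over all ground structures whose fixed nodes lie in $\{p_1\le0\}$,
\[
\inf W(\mu,\omega)=\mu_0\sinh^2\frac{\kappa\omega L}{2},\qquad
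\sup\omega^*=\frac{2}{\kappa L}\operatorname{arsinh}\sqrt{\frac{V_0}{\mu_0}} .
\]
\end{crl}
\begin{proof}
Take $f$ as in \eqref{sinh} with $\gamma=\kappa\omega/2$, and $u^k_p=f(p_1)e_k$ for $k=2,\dots,d$. For a bar $\{p,q\}$ with direction $\tau$, put $Q_0=Q(f(p_1),f(q_1))$. By \eqref{sinh}, its contribution per unit volume to $\sum_k(u^k)^\top(K(x)-\omega^2S(x))u^k$ is at most
\[
\tau_1^2(1-\tau_1^2)\gamma^2(1+Q_0)-(d-1)\omega^2Q_0\le(d-1)\omega^2 .
\]
Thus every design that carries $\mu$ has $l^\top x\ge\mu_0f(L)^2$. Conversely, take $h=L/N$ with $N\to\infty$ in \eqref{exact}, and note that $\theta/h\to\kappa\omega/2$. The second formula follows from \eqref{equiv}.
\end{proof}

\subsection{Simple example}

Let $d=2$, $h=1$, $\sigma=0$ and $V_0=32$, with a unit mass at $(2,0)$. For $\omega=1/2$ we have $\cosh\theta=2$, and \eqref{exact} equals $32$. So $\omega^*=1/2$. The optimal truss has two bars of volume $2$ from $(2,0)$ to $(1,\pm1)$, two bars of volume $10$ continuing to $(0,\pm2)$, and two braces of volume $4$ from $(1,\pm1)$ to the origin.

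This value can be checked directly. In diagonal coordinates, $K-M/4$ splits into two scalar blocks $2-8/4=0$ and two singular positive semidefinite blocks $\left(\begin{smallmatrix}1/4&-1\\-1&4\end{smallmatrix}\right)$. For a mass at level $N$, the optimal plane truss has $N(N+1)$ bars.

\section{Carrying cost in a general domain}

\subsection{Formulation}

\begin{asm}\label{a_dom}
The set $\Omega\subset\R^d$ is bounded, open and connected, with Lipschitz boundary. The set $G\subset\Omega$ is nonempty and open, and $\overline G\ne\overline\Omega$. The nodes are the points of $h\Z^d\cap\overline\Omega$, and those in $\overline G$ are fixed. The ground structure contains every segment $[p,p+hz]\subset\overline\Omega$ with $z$ primitive that joins two nodes, not both fixed. Further bars are optional.
\end{asm}

This covers the fully connected ground structure, with or without overlapping bars. Let $D(p)$ be the infimum of the lengths of polygonal paths in $\Omega$ from $p$ to $G$. In a bounded Lipschitz domain the path metric is comparable to the Euclidean one, so $D$ extends continuously to $\overline\Omega$. It vanishes exactly on $\overline G$. Put $R:=\max D>0$.

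\subsection{Lower estimate}

The first lemma says that the mass of a truss of high frequency decays exponentially away from the support. It also covers the term $\epsilon I$.

\begin{lem}\label{l_decay}
Let Assumption \ref{a_dom} hold and let $0<r_0<r_1$. There are $\omega_0,c>0$, depending only on $\Omega,G,r_0,r_1$, with the following property. If $\omega\ge\omega_0$, $\epsilon\ge0$, $x\ge0$ and $K(x)+\epsilon I\succeq\omega^2M(x)$, then
\[
\sum_{p:\ D(p)\ge r_1}\big(\mu_p+c\,w_p(x)\big)\le e^{-\kappa\omega r_0}\,l^\top x+\frac{\epsilon n}{\omega^2}.
\]
\end{lem}
\begin{proof}
Fix $r\in(r_0,r_1)$ and $\delta\in(0,1/4)$ with $(1-\delta)r>r_0$. By Lemma \ref{l_smooth} in the appendix, there is a smooth $\xi:\R^d\to[0,r]$ with $\xi=0$ on $\overline G$, $\xi=r$ on $\{D\ge r_1\}$, and $\|\nabla\xi\|<1$ on $\overline\Omega$. Put
\[
\gamma=(1-\delta)\frac{\kappa\omega}2,\qquad F_p=\sinh(\gamma\xi(p)),\qquad A_p=\big(I-\nabla\xi(p)\nabla\xi(p)^\top\big)^{1/2},\qquad U_p=F_pA_p .
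\]
The map $p\mapsto A_p$ is Lipschitz on $\overline\Omega$, and $d-1\le\|A_p\|^2\le d$. Since $U_p=0$ at fixed nodes, the columns of $U=(U_p)$ are $d$ displacements. Per unit volume, a bar $j=\{p,q\}$ with direction $\tau$ contributes
\[
\mathcal E=l_j^{-2}\|(U_q-U_p)\tau\|^2\quad\text{and}\quad\mathcal Q=Q(U_p,U_q)
\]
to $\tr U^\top K(x)U$ and $\tr U^\top S(x)U$, respectively. We claim that, for large $\omega$, every bar satisfies
\begin{equation}\label{claim}
\mathcal E\le(d-1)\omega^2+(1-\delta)\omega^2\mathcal Q .
\end{equation}

If $l_j\ge4/\omega$, then \eqref{Qb} gives $\mathcal E\le12\mathcal Q/l_j^2\le\frac34\omega^2\mathcal Q$, which suffices.

Let $l_j<4/\omega$. Below, $C$ denotes constants depending only on $\xi$ and $\Omega$. Put $Q_0=Q(F_p,F_q)$ and $s=\langle\nabla\xi(p),\tau\rangle$. Then $F_q\le\sqrt{6Q_0}$, and Taylor's formula gives
\[
|\xi(q)-\xi(p)|\,\|A_p\tau\|\le l_j(|s|+Cl_j)\sqrt{1-s^2}\le l_j\big(\tfrac12+Cl_j\big).
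\]
Write $U_q=F_qA_p+F_q(A_q-A_p)$, where the last term has norm at most $Cl_j\sqrt{Q_0}$. Using \eqref{sinh}, the bound $\gamma l_j\le2\kappa$, and the triangle inequality for the norm $\sqrt Q$ on pairs, we get
\[
\sqrt{\mathcal E}\le\Big(\frac\gamma2+C\Big)\sqrt{1+Q_0},\qquad
\sqrt{\mathcal Q}\ge\Big(\sqrt{d-1}-\frac C\omega\Big)\sqrt{Q_0}.
\]
Since $\gamma/2=(1-\delta)\sqrt{d-1}\,\omega$, for large $\omega$ we have
\[
(\gamma/2+C)^2\le(1-\delta)\omega^2\big(\sqrt{d-1}-C/\omega\big)^2\le(d-1)\omega^2 .
\]
This proves \eqref{claim}.

Now insert \eqref{claim} into $\tr U^\top(K(x)+\epsilon I-\omega^2M(x))U\ge0$ and use \eqref{lump}. The result is
\[
\sum_p\Big(\mu_p+\frac\delta3w_p(x)\Big)\|U_p\|^2\le(d-1)\,l^\top x+\frac{\epsilon}{\omega^2}\sum_p\|U_p\|^2 .
\]
Put $F=\sinh(\gamma r)$. Then $\|U_p\|^2\ge(d-1)F^2$ if $D(p)\ge r_1$, and $\sum_p\|U_p\|^2\le nF^2$. Also $F^2\ge e^{\kappa\omega r_0}$ for large $\omega$. Division by $(d-1)F^2$ completes the proof.
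\end{proof}

\subsection{Upper estimate}

The net of Theorem \ref{t_wall} may leave $\Omega$ or miss $G$. We therefore build a design from many short nets, each of which passes its load on to the next ones. For a unit vector $\nu$, an angle $\alpha\in(0,\pi/4]$ and $s>0$, define a truncated cone and its far part by
\[
\mathcal C_p:=\{q\mid \|q-p\|\cos\alpha\le\langle\nu,q-p\rangle\le2s\},\qquad
\mathcal C_p^+:=\{q\in\mathcal C_p\mid\langle\nu,q-p\rangle\ge s\}.
\]

\begin{lem}\label{l_cone}
Let Assumption \ref{a_dom} hold and let $\kappa'>\kappa/\sin2\alpha$. There are $C_0\ge1$ and $c_0>0$, depending only on $d,\alpha,\kappa'$, with the following property. If $\omega h\le c_0$, $h\le c_0s$, and $p$ is a node with $\mathcal C_p\subset\overline\Omega$, then
\[
1+W_p(\omega)\le C_0\,e^{\kappa'\omega s}\max_{q\in\mathcal C_p^+\cap h\Z^d}\big(1+W_q(\omega)\big).
\]
\end{lem}
\begin{proof}
\emph{Step 1: directions.} The hypothesis on $\kappa'$ means $2\sqrt{d-1}/\sin\alpha<\kappa'\cos\alpha$. So we can choose $\alpha'\in(0,\alpha)$ and $B>(d-1)/\sin^2\alpha'$ with $2\sqrt B<\kappa'\cos\alpha$. Complete $\nu$ to an orthonormal basis $\nu,\nu_2,\dots,\nu_d$. The mean of $\tau\tau^\top$ over the vectors $\tau=\nu\cos\alpha'\pm\nu_k\sin\alpha'$ is
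\[
\cos^2\alpha'\,\nu\nu^\top+\frac{\sin^2\alpha'}{d-1}(I-\nu\nu^\top)\succ\frac1BI .
\]
Lattice directions are dense, so there is a finite set $Y$ of primitive vectors with
\begin{equation}\label{dirs}
\langle\nu,\tau_z\rangle>\cos\alpha\quad(z\in Y),\qquad\frac{B}{|Y|}\sum_{z\in Y}\tau_z\tau_z^\top\succeq I .
\end{equation}
The same $Y$ works for all directions near $\nu$. By compactness of the sphere, we may assume $\|z\|\le\bar z$ on $Y$, with $\bar z$ independent of $\nu$.

Put $t_z=\sqrt B\,\omega h\|z\|$. Since $\log\frac{1+t}{1-t}\sim2t$ as $t\to0$, we can choose $c_0$ so that
\begin{equation}\label{gain}
t_z<1,\qquad\frac{1+t_z}{1-t_z}\le e^{\kappa'\omega h\langle\nu,z\rangle},\qquad h\bar z\le s,\qquad\kappa'\omega h\bar z\le1 .
\end{equation}

\emph{Step 2: construction.} Let $\mathcal A$ and $\mathcal A^+$ be the sets of lattice points in $\mathcal C_p\setminus\mathcal C_p^+$ and in $\mathcal C_p^+$. For $q\in\mathcal A$ and $z\in Y$, the segment $[q,q+hz]$ lies in $\mathcal C_p$. We give it the volume
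\[
v(q,z)=t_z(1+t_z)\,y(q,z)/B,
\]
where $y(q,z)=0$ for $q\notin\mathcal A$. Put $w_q=\frac12\sum_{z\in Y}(v(q,z)+v(q-hz,z))$. With the Kronecker symbol $\delta_{pq}$, we define $y$ by
\begin{equation}\label{rec2}
y(q,z)-(1+t_z)\,y(q-hz,z)=\frac B{|Y|}(\delta_{pq}+w_q)\qquad(q\in\mathcal A,\ z\in Y).
\end{equation}
We solve these equations in order of increasing $\langle\nu,q\rangle$. Substituting \eqref{rec2} into the definition of $w_q$ expresses $w_q$ as a known nonnegative number plus $w_q\sum_zt_z(1+t_z)/(2|Y|)$. The coefficient is less than $1$, so there is a solution $y\ge0$. Let $x$ be the resulting design. Segments with two fixed ends are dropped, which changes neither $K$ nor $S$.

Define
\[
J_q:=\sum_{z\in Y}(1+t_z)(1+t_z/2)\,y(q-hz,z).
\]
The bar $\{q,q+hz\}$ has stiffness $\omega^2y(q,z)(1+t_z)/t_z$. By \eqref{picone} with $r=1/(1+t_z)$, its contribution to $u^\top K(x)u$ is at least
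\[
\omega^2y(q,z)\big(\langle\tau_z,u_q\rangle^2-(1+t_z)\langle\tau_z,u_{q+hz}\rangle^2\big).
\]
We sum over the bars and bound $S(x)$ by \eqref{lump}. At $q\in\mathcal A$ we use \eqref{rec2} and \eqref{dirs}. At $q\in\mathcal A^+$ we use $w_q+\sum_z(1+t_z)y(q-hz,z)\le J_q$, which holds because $B\ge1$. This gives
\[
u^\top\big(K(x)-\omega^2S(x)\big)u\ge\omega^2\Big(\|u_p\|^2-\sum_{q\in\mathcal A^+}J_q\|u_q\|^2\Big).
\]
Adding to $x$ a design that carries the masses $J_q$ on $\mathcal A^+$, we obtain from \eqref{super}
\begin{equation}\label{pass}
W_p(\omega)\le l^\top x+J\max_{q\in\mathcal A^+}W_q(\omega),\qquad J:=\sum_{q\in\mathcal A^+}J_q .
\end{equation}

\emph{Step 3: size.} Summing \eqref{rec2} over $z$ gives
\begin{equation}\label{flux}
\sum_{z\in Y}(1-t_z)(1+t_z/2)\,y(q,z)=J_q+B\delta_{pq}\qquad(q\in\mathcal A).
\end{equation}
Let $\Phi_q=e^{-\kappa'\omega\langle\nu,q-p\rangle}$. By \eqref{gain}, $(1+t_z)\Phi_{q+hz}\le(1-t_z)\Phi_q$. Hence \eqref{flux} yields
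\[
\sum_{q\in\mathcal A\cup\mathcal A^+}\Phi_qJ_q\le\sum_{q\in\mathcal A}\Phi_qJ_q+B,
\]
that is, $\sum_{q\in\mathcal A^+}\Phi_qJ_q\le B$. If $J_q>0$, then $\langle\nu,q-p\rangle\le s+h\bar z$. So $J\le Be^{\kappa'\omega s+1}$. Summing \eqref{flux} without weights gives $\sum_{q,z}t_z(2+t_z)y(q,z)=J-B$, and therefore $l^\top x\le J$. By \eqref{pass}, the lemma holds with $C_0=1+eB$.
\end{proof}

\subsection{Asymptotics}

\begin{thm}\label{t_cost}
Let Assumption \ref{a_dom} hold. Along any sequence with $\omega\to\infty$ and $\omega h\to0$,
\[
\max_{p}\Big|\frac{\log(1+W_p(\omega))}{\omega}-\kappa D(p)\Big|\to0,
\]
where the maximum is over all nodes.
\end{thm}
\begin{proof}
Write $H(q)=\omega^{-1}\log(1+W_q(\omega))\in[0,\infty]$. By compactness and continuity of $D$, after passing to a subsequence it suffices to prove $H(p_h)\to\kappa D(p)$ for nodes $p_h\to p\in\overline\Omega$.

For $0<r_0<r_1<D(p)$, Lemma \ref{l_decay} with $\epsilon=0$ eventually gives $W_{p_h}(\omega)\ge e^{\kappa\omega r_0}$. Hence $\liminf H(p_h)\ge\kappa D(p)$, which is trivial if $D(p)=0$.

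For the opposite bound, define for nonempty compact $P\subset\overline\Omega$
\[
\Psi(P):=\inf_{r>0}\ \limsup\ \max\{H(q)\mid q\text{ a node},\ \operatorname{dist}(q,P)\le r\},
\]
and write $\Psi(p)=\Psi(\{p\})$. A finite covering shows that $\Psi(P)=\sup_{p\in P}\Psi(p)$. We have $\Psi=0$ on $G$, and we must prove $\Psi\le\kappa D$.

\emph{Interior points.} We first show that
\begin{equation}\label{lip}
\Psi(\ball(p',\rho))\le\Psi(p')+\kappa\rho\qquad\text{whenever }\ball(p',\rho)\subset\Omega .
\end{equation}
Fix $\kappa'>\kappa$, then $r>0$ with $\ball(p',\rho+2r)\subset\Omega$, and then $s\in(0,r/4)$. For a node $q$ with $r<\|q-p'\|\le\rho+r$, take $\alpha=\pi/4$ and $\nu=\tau_{p'-q}$. Then $\mathcal C_q\subset\ball(q,\sqrt8\,s)\subset\Omega$, and every $q'\in\mathcal C_q^+$ satisfies
\[
\|q'-p'\|^2\le\|q-p'\|^2-2s\|q-p'\|+8s^2 .
\]
Thus $\|q'-p'\|\le\|q-p'\|-s'$, where $s'=s-4s^2/r>0$. Starting at any node of $\ball(p',\rho+r)$, at most $\lceil\rho/s'\rceil$ applications of Lemma \ref{l_cone} lead to a node of $\ball(p',r)$. Hence, eventually,
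\[
\max_{\ball(p',\rho+r)}H\le\Big\lceil\frac\rho{s'}\Big\rceil\Big(\kappa's+\frac{\log C_0}\omega\Big)+\max_{\ball(p',r)}H .
\]
Take the upper limit along the sequence, and then let $s\to0$, $r\to0$ and $\kappa'\to\kappa$. This proves \eqref{lip}. Applying \eqref{lip} along a finely subdivided polygonal path from $p\in\Omega$ to $G$ gives $\Psi(p)\le\kappa D(p)$.

\emph{Boundary points.} Let $p\in\partial\Omega$. Since the boundary is Lipschitz, there are $\nu$, $\alpha$ and $s_0>0$ such that $\mathcal C_q\setminus\{q\}\subset\Omega$ for all $s\le s_0$ and all $q\in\overline\Omega$ near $p$. Fix $\kappa'>\kappa/\sin2\alpha$. Lemma \ref{l_cone} and the interior case give
\[
\Psi(p)\le\kappa's+\Psi(\mathcal C_p^+)\le\kappa's+\kappa\max_{\mathcal C_p^+}D .
\]
Letting $s\to0$ completes the proof.
\end{proof}

\begin{crl}\label{c_bar}
Under Assumption \ref{a_dom}, there is $c>0$ such that $c/h\le\bar\omega\le\sqrt{12}/h$ for all small $h$.
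\end{crl}
\begin{proof}
By \eqref{Qb}, $K(x)\preceq12h^{-2}S(x)$, which gives the upper bound. Suppose that $h\bar\omega\to0$ along a sequence $h\to0$. Theorem \ref{t_cost} with $\omega=\bar\omega+h^{-1/2}$ shows that all $W_p(\omega)$ are eventually finite. This contradicts $\omega>\bar\omega$.
\end{proof}

\begin{rmk}\label{r_point}
The region $G$ cannot be replaced by a finite set $P$ of supports. In that case the frequency is bounded by a constant that depends only on $P$. To see this, take $r>0$ such that the balls $\ball(a,2r)$, $a\in P$, are disjoint. Take Lipschitz cutoffs $\chi_a$ equal to $1$ on $\ball(a,r)$ and to $0$ outside $\ball(a,2r)$. Let $U_p$ have the columns $\chi_a(p)\Lambda(p-a)$, with $\Lambda$ running through a basis of the skew-symmetric matrices, and the columns of $(1-\sum_a\chi_a(p))I$. Then $U$ is Lipschitz, vanishes exactly on $P$, and is bounded away from $0$ outside the balls $\ball(a,r)$.

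A bar inside one of these balls is unstrained. Every other bar has an end outside them or has length at least $2r$. By \eqref{Qb}, $\tr U^\top K(x)U\le C\tr U^\top S(x)U$, so every nonzero design has frequency at most $\sqrt C$.
\end{rmk}

\section{Comparison of the approximations}

In this section Assumption \ref{a_dom} holds. There is one non-structural mass $\mu_0\ge0$, placed at a node $p_h$, and $p_h\to p^*$ as $h\to0$. We assume $L:=D(p^*)>0$.

\subsection{Fixed mass}

For a fixed mass, the wrong limit found in \cite{nk24} does not occur on a fine ground structure.

\begin{prp}\label{p_fixed}
Fix $\mu_0,V_0>0$. There are $C,h_0>0$ such that $1-C\eta\le\wlb/\omega^*\le1$ for all $h\le h_0$ and $\eta\le V_0$.
\end{prp}
\begin{proof}
By Lemma \ref{l_decay}, $\omega^*$ is bounded by a constant $\omega_1$ for small $h$. We claim that $\max_pW_p(\omega_1)$ is bounded as $h\to0$. Otherwise it tends to $\infty$ along a sequence $h\to0$. Along this sequence, let $\omega\to\infty$ so slowly that $\omega h\to0$ and $\omega^{-1}\log\max_pW_p(\omega_1)\to\infty$. Since $W_p(\omega)\ge W_p(\omega_1)$ eventually, this contradicts Theorem \ref{t_cost}. The claim also shows that $\omega^*>0$. Now apply \eqref{lberr} with $\omega=\omega^*$.
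\end{proof}

\subsection{Small mass}

When the mass is small compared with the structure, the two approximations behave differently. Put
\[
\omega_\mu:=\frac{\log(V_0/\mu_0)}{\kappa L},\qquad\omega_\eta:=\frac{\log(V_0/\eta)}{\kappa R},
\]
with $\omega_\mu=\infty$ if $\mu_0=0$. The conditions on $h$ below say that the mesh size is small compared with the wavelength.

\begin{thm}\label{t_main}
Consider a sequence of problems with $h\to0$ and $\mu_0/V_0\to0$.
\begin{itemize}
\item[(i)] If $h\omega_\mu\to0$, then $\omega^*\sim\omega_\mu$.
\item[(ii)] If $h\omega_\mu\to0$ and $\epsilon n=O(\mu_0)$, then $\wreg\sim\omega_\mu$.
\item[(iii)] If $\eta/V_0\to0$ and $h\min\{\omega_\mu,\omega_\eta\}\to0$, then $\wlb\sim\min\{\omega_\mu,\omega_\eta\}$.
\end{itemize}
In particular, if $h\omega_\mu\to0$ and $\eta/V_0\to0$, then
\[
\wlb\sim\omega^*\iff\liminf\frac{\log(V_0/\eta)}{\log(V_0/\mu_0)}\ge\frac RL .
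\]
\end{thm}
\begin{proof}
Fix $\delta\in(0,1)$.

\emph{Lower bounds.} Let $\omega=(1-\delta)\omega_\mu$ in (i) and (ii), and $\omega=(1-\delta)\min\{\omega_\mu,\omega_\eta\}$ in (iii). Theorem \ref{t_cost} gives $W_{p_h}(\omega)\le e^{(\kappa L+o(1))\omega}$, so $\mu_0W_{p_h}(\omega)=o(V_0)$. Take a lightest design that carries a unit mass at $p_h$ and rescale it to volume $V_0$. It eventually carries $\mu_0$, so $\wreg\ge\omega^*\ge\omega$. In (iii), Theorem \ref{t_cost} also gives
\[
\frac\eta{V_0}\big(1+\max_pW_p(\omega)\big)\le\frac\eta{V_0}e^{(\kappa R+o(1))\omega}\to0 .
\]
Hence $\wlb\ge(1-o(1))\omega$ by \eqref{lberr}.

\emph{The upper bound $\omega_\mu$.} Let $\mu_0>0$ and $\epsilon n=O(\mu_0)$, allowing $\epsilon=0$. Put $\omega=(1+\delta)\omega_\mu$. Suppose that, along a subsequence, some design of volume $V_0$ satisfies $K(x)+\epsilon I\succeq\omega^2M(x)$. Lemma \ref{l_decay} with $L/(1+\delta)<r_0<r_1<L$ gives
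\[
\mu_0\le V_0\Big(\frac{\mu_0}{V_0}\Big)^{(1+\delta)r_0/L}+\frac{\epsilon n}{\omega^2}=o(\mu_0),
\]
a contradiction. Thus $\wreg\le(1+\delta)\omega_\mu$ eventually in (ii). The case $\epsilon=0$ gives $\omega^*\le(1+\delta)\omega_\mu$ in all three parts, and hence the same bound for $\wlb$.

\emph{The upper bound $\omega_\eta$.} Choose $R/(1+\delta)<r_0<r_1<R$. The open set $\{p\in\Omega\mid D(p)>r_1\}$ contains a ball $\ball(a,3\rho)$. The number of nodes in $\ball(a,\rho)$ has order $h^{-d}$. So does the number of primitive $z$ with $\rho\le h\|z\|\le2\rho$, since primitive vectors have density $1/\zeta(d)>0$. The bars inside $\ball(a,3\rho)$ therefore have total length at least a constant times $h^{-2d}$, while $l^\top\one=O(h^{-2d})$. Hence there is $c'>0$ such that
\[
\sum_{p:\ D(p)\ge r_1}w_p(x)\ge c'\eta\qquad\text{for all }x\ge\epsilon\one .
\]
If $\wlb\ge(1+\delta)\omega_\eta$ along a subsequence, then Lemma \ref{l_decay}, without the term $\epsilon I$, gives
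\[
cc'\eta\le V_0(\eta/V_0)^{(1+\delta)r_0/R}=o(\eta),
\]
again a contradiction.

Letting $\delta\to0$ proves (i)--(iii). The last assertion follows from (i) and (iii).
\end{proof}

We can now compare the two approximations at the same value of $\epsilon$.

\begin{crl}
Let $V_0=1$ and $\epsilon=\mu_0^{\,a}$ with $a>1$ fixed. Let $h\to0$, with $\log(1/h)=o(\log(1/\mu_0))$ and $h\log(1/\mu_0)\to0$. Then
\[
\frac{\wreg}{\omega^*}\to1,\qquad\frac{\wlb}{\omega^*}\to\min\Big\{1,\frac{aL}R\Big\}.
\]
\end{crl}
\begin{proof}
Both $\log n$ and $\log(l^\top\one)$ are $O(\log(1/h))$. Thus $\epsilon n=o(\mu_0)$ and $\log(1/\eta)\sim a\log(1/\mu_0)$, and Theorem \ref{t_main} applies.
\end{proof}

\begin{rmk}
In this corollary $\omega^*<\bar\omega$ eventually, by Corollary \ref{c_bar}. So in each of these problems the lower bound has the correct limit as $\epsilon\to0$. The loss comes from the thin bars in the most distant part of the domain, whose own mass must be carried at a cost of about $e^{\kappa\omega R}$ per unit. Enlarging the design domain can therefore reduce the computed optimum by an arbitrarily large factor, although it cannot reduce the true one.

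The effect is strongest when $\mu_0=0$. Then $\omega^*\ge\bar\omega\ge c/h$, and Theorem \ref{t_main}(iii) shows that $\wlb/\omega^*$ stays away from $0$ only if $\eta/V_0$ is exponentially small in $1/h$.
\end{rmk}

\section{Conclusion}

We solved eigenfrequency optimization exactly for lattice trusses attached to a flat wall, and we found the leading term of the optimal frequency in Lipschitz domains. On fine ground structures with a positive mass, the artificial lower bound converges to the correct value. For a small mass, however, the volume fraction it ties up must be as small as the mass ratio raised to the power $R/L$, up to lower-order terms in the exponent. The approximation of \cite{nk24} has no such dependence on the unused part of the domain.

Two regimes are not covered. When $\omega h$ stays of order one, Theorem \ref{t_wall} treats only a wall parallel to the lattice, and we expect the cost in other directions to be anisotropic. For point supports, Remark \ref{r_point} shows that the frequency has a finite supremum, but we have not determined it.

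\appendix
\section{Smoothing the geodesic distance}

\begin{lem}\label{l_smooth}
Under Assumption \ref{a_dom}, for $0<r<r_1$ there is a smooth $\xi:\R^d\to[0,r]$ with $\xi=0$ on $\overline G$, $\xi=r$ on $\{D\ge r_1\}$, and $\|\nabla\xi\|<1$ on $\overline\Omega$.
\end{lem}
\begin{proof}
The function $D$ is $1$-Lipschitz on every ball in $\Omega$, so $\|\nabla D\|\le1$ almost everywhere in $\Omega$. Since the boundary is Lipschitz, $\overline\Omega$ has a finite open cover $(O_i)$, with closed balls $E_i$ such that $q+tE_i\subset\Omega$ for $q\in O_i\cap\overline\Omega$ and $0<t\le1$. Let $\rho_i$ be a smooth probability density supported in $E_i$. Extend $D$ by $0$ and put
\[
D_i(q)=\int D(q+ty)\rho_i(y)\,dy .
\]
These functions are smooth. On $O_i\cap\overline\Omega$ we have $\|\nabla D_i\|\le1$, and $D_i\to D$ uniformly as $t\to0$.

Take a smooth partition of unity $(\chi_i)$ near $\overline\Omega$, with compact supports in the sets $O_i$. On $\overline\Omega$, the gradient of $\sum_i\chi_iD_i$ is $\sum_i\chi_i\nabla D_i+\sum_i(D_i-D)\nabla\chi_i$, whose norm is at most $1+o(1)$. Multiplying by a constant slightly below $1$ and taking $t$ small, we get a smooth $\tilde D$ with $\|\nabla\tilde D\|<1$ and $|\tilde D-D|<\delta:=(r_1-r)/4$ on $\overline\Omega$.

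Since $r_1-2\delta>r$, there is a smooth $\chi:\R\to[0,r]$ with $0\le\chi'\le1$, equal to $0$ on $(-\infty,\delta]$ and to $r$ on $[r_1-\delta,\infty)$. Take $\xi=\chi\circ\tilde D$.
\end{proof}

\end{document}
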